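# Approximate Global Training of Clipped Losses: Factor 2+α on Smoothed Sub-Gaussian Designs with Arbitrary Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clipping a convex loss limits the cost of an outlier but makes training non-convex. We show that, for every fixed $\alpha>0$, a regularized clipped loss can be minimized in randomized polynomial time to within a factor $2+\alpha$, plus $\varepsilon$ per example, when the benchmark is charged the full clipped cost of each outlier. One algorithm handles all Lipschitz clipped convex losses, all responses, and outliers of any number and leverage. The statistical assumption is that the inputs, before corruption, are a polynomially large sample from a sub-Gaussian distribution smoothed by Gaussian noise of comparable scale. We also show that statistical query algorithms cannot beat the factor 2. Under the randomized exponential time hypothesis, no constant factor is possible for tails $e^{-|t|^p}$ with $1\le p<2$.

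## 1 Introduction

A convex loss can be minimized globally, but a single example can dominate it. A bounded loss limits every example, but the resulting estimators are hard to compute [3]. Yu, Yang, Xu, White and Schuurmans [21] proposed a generic compromise: clip any convex loss at 1, solve a convex relaxation, and round. They bounded an auxiliary dual quantity by twice the optimum. For the objective attained by the returned predictor, they proved only boundedness, under further assumptions, and asked for tighter approximation guarantees. A sequel [20] developed related relaxations for regression.

Some assumption on the inputs is needed. Minimizing the number of unsatisfied linear equations is a limiting case of the problem, and it is NP-hard to approximate within any constant [1]. Under distributional assumptions, progress has come one family of losses at a time. There are constant-factor algorithms for halfspaces [2, 12], an approximation scheme on the sphere [7], and recent work on affine halfspaces under log-concave inputs [23]. Functions of a few halfspaces admit constant factors in time quasi-polynomial in $1/\varepsilon$ [10]. Squared loss can be made robust under moment assumptions [14]. For monotone generalized linear models, Zarifis et al. [22] obtained a constant factor with uncorrupted Gaussian inputs and asked about other distributions.

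In this paper we return to the generic problem. Suppose that the clean inputs are a polynomially large sample from an unknown sub-Gaussian distribution with Gaussian noise of comparable scale added. An adversary inspects them, replaces any subset, and chooses the responses and the Lipschitz clipped losses. We give a polynomial-time algorithm whose objective is at most $2+\alpha$ times that of the best predictor that pays 1 for each replaced example, plus $\varepsilon n$ (Theorem 2). The factor does not depend on the loss, the dimension or the input distribution.

The factor 2 has a simple source. If a predictor violates more than twice as many constraints as the best one, most of its violations point to the same side of the unknown error direction. Our main tool (Theorem 1) says that such asymmetry can occur only in directions that a convex relaxation can help to guess. A second tool, a projection lemma, prevents the guesses from multiplying as the search moves to finer scales.

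The guarantee should be distinguished from several others. It is not a consistency result or a bound on an equivariant breakdown point. It does not cover all log-concave inputs, which Theorem 3 shows to be impossible under the randomized exponential time hypothesis. For particular losses and distributions, factors below 2 are known [7].

## 2 Background

We are given inputs $x_1,\dots,x_n\in\mathbb R^d$ and absorb each response into a loss $\ell_i$. For $\gamma>0$ the training objective is
$$F(\theta)=\frac\gamma2\|\theta\|^2+\sum_{i=1}^n\ell_i(x_i\cdot\theta).\tag{1}$$

**Losses:** A loss is *admissible* if it takes values in $[0,1]$, is $\Lambda$-Lipschitz, and has intervals as sublevel sets. We assume that their endpoints can be computed. The main example is $\ell_i(t)=\min(1,\ell(y_i,t))$, where $\ell$ is a nonnegative convex loss such as the squared, hinge, logistic or exponential loss. Only the clipped function needs to be Lipschitz. The Tukey and Geman–McClure losses are also admissible.

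**Designs:** Throughout, $g$ denotes a standard Gaussian vector. A vector $z$ is *$\kappa$-sub-Gaussian* if $\mathbb E\cosh(w\cdot z)\le e^{\kappa^2\|w\|^2/2}$ for all $w$. A design is *$\kappa$-smoothed* if $x=z+g$, where $z$ is $\kappa$-sub-Gaussian and independent of $g$. After rescaling, this covers Gaussians with mean of bounded norm and covariance between fixed multiples of $I$. It also covers arbitrary mixtures of these, and noisy versions of independent, centered, bounded features. No symmetry is assumed.

**Outliers:** The clean inputs are drawn independently from the design. The adversary then chooses a set $U\subseteq\{1,\dots,n\}$, replaces those inputs arbitrarily, and chooses all $n$ admissible losses.

**Conventions:** Fix $\alpha\in(0,1]$ and $\kappa\ge1$, and let $\varepsilon\in(0,1/2)$. Constants and exponents of polynomials depend only on $\alpha$ and $\kappa$. We work in real arithmetic and treat eigendecompositions and bounded semidefinite programs as polynomial-time operations. The latter are needed only to inverse-polynomial accuracy. Put
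$$\beta=\frac{\alpha}{200},\qquad \varepsilon_0=\frac{\beta\varepsilon}{2d+4},\qquad \tau=\frac\varepsilon\Lambda,\qquad k=\lceil C_1\log(d/\varepsilon)\rceil,$$
where $C_1$ is a sufficiently large constant. Thus $e^{O(k)}$ is polynomial. Finally, $b\ge2$ is a sufficiently large constant depending only on $\kappa$.

## 3 From Losses to Constraints

Let $q=\lceil1/\varepsilon\rceil$ and $I_{ij}=\{t:\ell_i(t)\le j/q\}$ for $1\le j\le q$. Let $\mu$ be the uniform probability measure on the $nq$ constraints $x_i\cdot\theta\in I_{ij}$. The *violation* of a constraint $(x,I)$ is $v=\operatorname{dist}(x\cdot\theta,I)$.

**Proposition 1** *For every $i$ and $t$,*
$$\tfrac1q\#\{j:t\notin I_{ij}\}\ \le\ \ell_i(t)\ \le\ \tfrac1q\#\{j:\operatorname{dist}(t,I_{ij})>\tau\}+2\varepsilon .$$

(Proofs are given in the supplement.)

Fix a comparator $\theta^*$ in a known ball $\mathcal B=\{\|\theta\|\le B\}$. Let $O$ consist of the constraints that $\theta^*$ violates, together with all constraints of examples in $U$. By enumeration we may assume that we know a number $f$ with
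$$\mu(O)+\varepsilon\le f\le2(\mu(O)+\varepsilon).$$

The algorithm will discard constraints, beginning with the empty intervals, which all lie in $O$. In Sections 4 and 5, sets and integrals range over the remaining *active* constraints, and $\mu$ is not renormalized. Let $o\le f$ be the active mass of $O$. Call $\theta$ *acceptable* if
$$\mu\{\text{active constraints with }v>\tau\}\le2o+100\beta f.\tag{2}$$

Write $\Delta=\theta-\theta^*$. For a violated constraint, let $\sigma=1$ if $x\cdot\theta$ lies above $I$ and $\sigma=-1$ if it lies below. Then
$$\sigma\,x\cdot\Delta\ge v>0\quad\text{for every violated constraint outside }O.\tag{3}$$

**Typical Samples:** We use three families of *exceptional sets*, each set having probability at most $\varepsilon_0/2$ under the design. The first family consists of the sets
$$\{x:\|\Pi x\|^2>b(\operatorname{rank}\Pi+k)\},\qquad\Pi\text{ an orthogonal projection}.\tag{4}$$
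The other two come from Theorem 1 and Lemma 3. The clean sample is *typical* if each exceptional set contains at most $\varepsilon_0n$ of its points. Lemmas 1, 2 and 4 assume a typical sample.

## 4 A Convex Relaxation

If $\theta$ is not acceptable, then by (3) a strict majority of its violated constraints satisfy $\sigma x\cdot u>0$, where $u=\Delta/\|\Delta\|$. We relax the search for this unit vector.

**Relaxation:** Let $J$ be an even constant and $D=2J+2$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $u$ of degree at most $D$ such that
$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}p^2\ge0,\qquad \tilde{\mathbb E}[(\|u\|^2-1)p]=0$$
whenever the degrees permit. These are semidefinite constraints, and evaluation at a unit vector satisfies them. The function $N(x)=(\tilde{\mathbb E}(x\cdot u)^D)^{1/D}$ is a seminorm.

Call a family $M=(M_{ll'})_{l,l'\le d}$ of symmetric $d^J\times d^J$ matrices a *probe* if $\sum M_{ll'}^2\preceq I$. Put
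$$T_M(u)=\sum_{l,l'}u_lu_{l'}\langle u^{\otimes J},M_{ll'}u^{\otimes J}\rangle .$$
For a constant $\delta\in(0,1)$, call $\tilde{\mathbb E}$ *diffuse* if
$$N(h)\le\delta/\sqrt k\ \text{ for every unit vector }h,\qquad \tilde{\mathbb E}T_M\le\delta^2\ \text{ for every probe }M.\tag{5}$$
A failure of either condition will supply a useful guess about $u$. When both hold, the relaxation cannot place much more than half its weight on one side of a clean input.

**Theorem 1** *There are an even $J$, constants $\delta\in(0,1)$ and $C$, and a polynomial $P$ of degree at most $J$, all depending only on $\beta$ and $\kappa$, with the following properties. First, $P\ge-1$ on $\mathbb R$ and $P\ge1$ on $[0,\infty)$. Second, for every $k\ge1$, every $\kappa$-smoothed design and every diffuse $\tilde{\mathbb E}$,*
$$\Pr_x\Big(\max_\pm\tilde{\mathbb E}P(\pm x\cdot u)>\beta\Big)\le Ce^{-k}.\tag{6}$$

The events in (6) form the second family of exceptional sets. Even moments are controlled by applying Talagrand's comparison theorem to seminorms such as $N$, an idea of Diakonikolas et al. [8]. The new step is to show that the *odd* moments almost vanish, although the design may be skewed.

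**Rounding Method:** We run online gradient ascent over pseudo-expectations. Each iterate is answered by a vector or probe witnessing a failure of (5), or else by the constraints whose inputs pass the test in (6). A witness from a random round is then turned into a step.

**Lemma 1** *For every constant $A$ there is a constant $C_A$ with the following property. Given $\theta$, $r>0$ and $\lambda\ge C_Ak$, one can sample in polynomial time a step $\xi$ such that*
$$\mathbb E\,e^{-\lambda\|\Delta+\xi\|^2/r^2}\ge A\,e^{-\lambda\|\Delta\|^2/r^2}$$
*whenever $\theta$ is not acceptable and $\|\Delta\|\ge r$.*

The step may usually be harmful. The lemma says that its rare successes outweigh its failures in this exponential potential.

## 5 A Global Search

Define the clipped squared violation and three proportional scales by
$$H_r(\theta)=\int\min(1,v^2/r^2)\,d\mu,\qquad K=16b,\qquad s=r\sqrt{2K(b+1)/\beta},\qquad R=s\sqrt{K/\beta}.$$
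Let $W(\theta)$ be the set of constraints with $v>s$. Call $\theta$ *close* if
$$\|\Delta\|\le r,\qquad H_r(\theta)\le Kf,\qquad\mu(W(\theta)\setminus O)\le\beta f.\tag{7}$$

**A Single Scale:** We mix the steps of Lemma 1 with gradient steps and with steps along directions of unusually high variance.

**Lemma 2** *There is a random walk in $\mathcal B$ with polynomial-time steps and the following property. If it starts within $66R$ of $\theta^*$, then with probability $e^{-O(k)}$ it visits an acceptable or close point within $e^{O(k)}$ steps.*

**Changing Scale:** As in graduated non-convexity [4], we repeatedly halve $R$. Closeness cannot be observed, so we must keep a list of candidates. Its length is controlled by a discrete relative of Marstrand's projection theorem. Put $L=\lceil4k8^k/\varepsilon_0\rceil$.

**Lemma 3** *Let $\Theta$ consist of $L$ points at pairwise distance at least $32R$. For $x$ outside an exceptional set of probability at most $\varepsilon_0/2$, and for all $t>0$, every interval of length $tR$ contains $x\cdot\theta$ for at most a fraction $\max(t,\varepsilon_0)$ of the points $\theta\in\Theta$.*

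It will follow that, among $L$ separated candidates with small $H_R$, some average of three is acceptable.

**Search Procedure:** Start with $R=B$ and the list $\{0\}$, and repeat the following.

1. Run polynomially many walks from each listed point. Record every visited $\theta$ and its set $W(\theta)$.
2. Among the points visited at this scale with $H_R(\theta)\le3\beta f$, choose a maximal $32R$-separated subset as the new list.
3. If the list has at least $L$ points, take $L$ of them, record all averages of three (allowing repetition), and stop.
4. Stop if the list is empty or $R\le\tau$. Otherwise halve $R$.

**Lemma 4** *With probability at least $1-\beta/200$, the search records an acceptable point or a set $W$ with $\mu(W\cap O)\ge\beta f\ge\mu(W\setminus O)$.*

**Solution Recovery:** For each recorded $W$, discard $W$ and repeat the search, recursively to depth $\lfloor1/\beta\rfloor$. Do this for every guess of $f$ and $B$. Return the recorded point $\hat\theta$ with the smallest value of $F$.

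## 6 Bounding the Training Objective

**Theorem 2** *Fix $\alpha\in(0,1]$ and $\kappa\ge1$. There is a constant $C$ such that, for every $\kappa$-smoothed design and $n\ge(d/\varepsilon)^C$, the following holds with probability at least $0.99$ over the clean inputs. For every choice of outliers $U$, admissible losses and $\gamma>0$, with probability at least $0.99$ the algorithm returns $\hat\theta$ with*
$$F(\hat\theta)\ \le\ \min_\theta\Big\{\frac\gamma2\|\theta\|^2+(2+\alpha)\Big(\sum_{i\notin U}\ell_i(x_i\cdot\theta)+|U|\Big)\Big\}+\varepsilon n.\tag{8}$$
*Its running time is polynomial in $n$ and $\log(2+\Lambda^2/\gamma)$. It is given neither the design distribution nor $|U|$.*

Without outliers, (8) gives $F(\hat\theta)\le(2+\alpha)\min F+\varepsilon n$. It also gives a learning guarantee.

**Corollary 1** *Let $(x,y)$ have any distribution with a $\kappa$-smoothed input marginal. Let each $\ell(y,\cdot)$ be admissible, and put $\mathcal R(\theta)=\mathbb E\,\ell(y,x\cdot\theta)$. From polynomially many examples, of which a fraction $\eta$ are replaced adversarially, one can find $\hat\theta$ such that, with probability at least $0.9$,*
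$$\mathcal R(\hat\theta)\le(2+\alpha)\min_{\|\theta\|\le B}\mathcal R(\theta)+(3+\alpha)\eta+\varepsilon .$$
*The running time is polynomial in $d/\varepsilon$ and $\log(2+\Lambda B)$.*

For example, $(y-\phi(t))^2$ is admissible whenever $y\in[0,1]$ and $\phi:\mathbb R\to[0,1]$ is monotone and Lipschitz. For such links, this extends the constant-factor result of [22] to smoothed sub-Gaussian and corrupted inputs.

**Limits:** There are obstacles both to weakening the tail assumption and to improving the factor. Neither requires outliers.

**Theorem 3** *(i) Fix $1\le p<2$. Let $x=z+g$, where $z$ has independent coordinates with density proportional to $e^{-|t|^p}$. Under the randomized exponential time hypothesis, no algorithm satisfies Theorem 2 for this design with any constant in place of $2+\alpha$.*

*(ii) Let $x$ be standard Gaussian, let the response $y$ be an interval, and use the loss $\min(1,\operatorname{dist}(x\cdot\theta,y))$. For fixed $c<2$, no statistical query algorithm with $\mathrm{poly}(d/\varepsilon)$ queries of tolerance $1/\mathrm{poly}(d/\varepsilon)$ achieves risk $c\inf_\theta\mathcal R(\theta)+\varepsilon$ for all such distributions.*

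## 7 Conclusion

On smoothed sub-Gaussian designs, one polynomial-time method trains every Lipschitz clipped convex loss to within a factor $2+\alpha$ and a small additive error. Each outlier adds at most $2+\alpha$ to the bound, whatever its leverage. The exponents are large, and we make no claim of practicality. It remains open whether the smoothing can be replaced by a small-ball condition, whether nearly linear sample size suffices for some constant factor, and which individual losses admit factors below 2 on these designs.

---

# Supplementary Material

## Proof Details

We use the following standard results. Here $g'$ is an independent copy of $g$, $\zeta$ is a standard scalar Gaussian, and $C_0$ is an absolute constant.

**(F1)** [17] If $z$ is $\kappa$-sub-Gaussian, $N$ is any seminorm and $r\ge1$, then
$$\|N(z)\|_{L^r}\le C_0\kappa\big(\mathbb EN(g)+\sqrt r\operatorname{Lip}N\big).$$
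If $\mathbb Ee^{w\cdot z}\le e^{\kappa^2\|w\|^2/2}$ for all $w$, then $\mathbb E\max_{w\in T}w\cdot z\le C_0\kappa\,\mathbb E\max_{w\in T}w\cdot g$ for every finite $T$.

**(F2)** [6] A law with log-concave density relative to the standard Gaussian is the law of $\Phi(g)$ for a 1-Lipschitz map $\Phi$. By Gaussian concentration, a centered vector of this form is 1-sub-Gaussian.

**(F3)** [16] Let $\Psi$ be a locally Lipschitz map into a finite-dimensional space with seminorm $|\cdot|$, whose derivative $\Psi'$ has polynomial growth. For $r\ge1$,
$$\mathbb E|\Psi(g)-\mathbb E\Psi(g)|^r\le(\pi/2)^r\,\mathbb E|\Psi'(g)g'|^r .$$

**(F4)** [18] If symmetric $m\times m$ matrices satisfy $\sum M_l^2\preceq I$, then $\mathbb E\|\sum g_lM_l\|\le\sqrt{2\log(2m)}$.

By (F1) with $r=k$ and Markov's inequality, the sets (4) have probability at most $e^{-k}$ when $b$ is large enough.

### Proof of Proposition 1

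At most $q\ell_i(t)$ indices $j\ge1$ satisfy $j/q<\ell_i(t)$, which gives the first inequality. The intervals are nested and $I_{iq}=\mathbb R$. If exactly $j$ of them are farther than $\tau$ from $t$, then $t$ is within $\tau$ of $I_{i,j+1}$. Hence $\ell_i(t)\le(j+1)/q+\Lambda\tau\le j/q+2\varepsilon$. ∎

Theorem 1 needs a coupling, which is not new. Its first step is the convex-order form of Talagrand's theorem [19], obtained by a tensorization argument of J. Liu. Its second step follows [13]. We include the proof.

**Lemma 5** *Let $z$ be finitely supported with $\mathbb Ee^{w\cdot z}\le e^{\kappa^2\|w\|^2/2}$ for all $w$, and put $c=1/(2C_0\kappa)$. There is a coupling of $z$ and $g$ in which the law of $g$ given $z$ has mean $cz$ and a log-concave density relative to the standard Gaussian.*

### Proof of Lemma 5

We first show that, for finitely many pairs $(w_i,t_i)$,
$$\mathbb E\max_i(2c\,w_i\cdot z+t_i)\le\mathbb E\max_i(w_i\cdot g+t_i)=:G(w,t).\tag{9}$$
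Let $i(z)$ attain the maximum on the left, and put $\bar t=\mathbb Et_{i(z)}$. Let $T$ be the set of concatenations $(w_{i_1},\dots,w_{i_m})$ with $\sum_lt_{i_l}\ge m\bar t-m^{2/3}$. For independent copies $z^{(1)},\dots,z^{(m)}$, the choice $i_l=i(z^{(l)})$ is allowed with probability $1-o(1)$. All these variables are bounded, so applying (F1) to their concatenation gives
$$2cm\,\mathbb E[w_{i(z)}\cdot z]-o(m)\le\mathbb E\max_T\sum_lw_{i_l}\cdot g^{(l)}\le mG(w,t)-m\bar t+m^{2/3}.$$
Dividing by $m$ and letting $m\to\infty$ proves (9).

Now let $z$ take the values $z_i$ with probabilities $p_i>0$, and consider
$$\Psi(w,t)=\mathbb E\log\sum_ie^{w_i\cdot g+t_i}-\sum_ip_i(c\,w_i\cdot z_i+t_i).$$
Since $z$ is centered, adding the same pair to every $(w_i,t_i)$ does not change $\Psi$. Restrict to the subspace $\sum p_i(w_i,t_i)=0$. There, $G$ is positively homogeneous and positive away from zero, and (9) gives $\Psi\ge G/2$. So $\Psi$ has a global minimizer.

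At that minimizer the probability weights $\pi_i(g)\propto e^{w_i\cdot g+t_i}$ satisfy $\mathbb E\pi_i(g)=p_i$ and $\mathbb E[g\pi_i(g)]=cp_iz_i$. Each $\pi_i$ is log-concave. Given $g$, set $z=z_i$ with probability $\pi_i(g)$. ∎

### Proof of Theorem 1

*Preliminaries.* Pseudo-expectations satisfy Cauchy–Schwarz. They also respect univariate polynomial inequalities in $x\cdot u$ of degree at most $D$, since nonnegative univariate polynomials are sums of squares.

For even $j$ with $2\le j\le D$, the function $\tilde{\mathbb E}(x\cdot u)^j$ is even, homogeneous and has a positive semidefinite Hessian in $x$. Its $j$th root $N_j$ is therefore a seminorm. We have $N_j\le N$ and $\mathbb EN_j(g)\le\sqrt j$. By (5), (F1) and Markov's inequality, with probability at least $1-Je^{-k}$,
$$\tilde{\mathbb E}(z\cdot u)^{2j}\le(bj)^j\qquad(1\le j\le J/2).\tag{10}$$
Here $b$ does not depend on $J$.

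*Step 1: the polynomial.* Let $\chi$ equal $-1$ on $(-\infty,-\beta/4]$, equal $1$ on $[0,\infty)$, and be linear in between. Put
$$a=\frac1{8eb},\qquad\omega=\frac\beta{32},\qquad E_J(t)=\sum_{j\le J/2}\frac{(at^2)^j}{j!}.$$
By the classical density of polynomials in Gaussian-weighted uniform norm, there is a polynomial $P_0$ with $|P_0-\chi|\le\omega e^{at^2}$.

For large even $J>\deg P_0$ we then have $|P_0-\chi|\le2\omega E_J$. Indeed, outside a fixed compact interval this follows by comparing degrees, and on that interval $E_J\to e^{at^2}$ uniformly. Set $P=P_0+2\omega E_J$, so that $\chi\le P\le\chi+4\omega E_J$.

Let $\bar P(t)=\mathbb EP(t+\zeta)$. The even part of $\chi$ is at most the indicator of $[-\beta/4,\beta/4]$. Hence the even part of $\bar P$ is at most
$$\frac\beta4+4\omega\sum_{j\le J/2}\frac{(4a)^j}{j!}\cdot\frac{t^{2j}+\mathbb E\zeta^{2j}}2 .$$
On the event (10), its pseudo-expectation at $t=z\cdot u$ is at most
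$$\beta/4+4\omega\sum_j(4eab)^j=\beta/2.\tag{11}$$
Now $J$ is fixed. The constants $C$ below do not depend on $\delta$, $d$ or $k$.

*Step 2: a seminorm on polynomials.* For homogeneous $p$ of degree at most $J$, define
$$|p|_*=\sup\Big|\tilde{\mathbb E}\Big[p(u)\prod_{l=1}^m u^\top A_lu\Big]\Big|.$$
The supremum is over $m\ge0$ with $\deg p+2m\le J$ and over matrices with $\|A_l\|\le1$, which may be taken symmetric. Then
$$|\tilde{\mathbb E}p|\le|p|_*\le(\tilde{\mathbb E}p^2)^{1/2},\qquad |p\cdot u^\top Au|_*\le\|A\|\,|p|_* .$$
Polarization and homogeneity give, for $m\le J$,
$$\Big(\tilde{\mathbb E}\prod_{l=1}^m(w_l\cdot u)^2\Big)^{1/2}\le C\prod_{l=1}^mN(w_l).\tag{12}$$

We claim that, if $\deg p<J$ and $Y$ is a matrix with $\|Y\|\le1$, then
$$\mathbb E\,|p\cdot(Yg\cdot u)|_*\le\delta(\tilde{\mathbb E}p^2)^{1/2}.\tag{13}$$
For each $g$, take a maximizing product, absorb its sign, and pad it with factors $u^\top u$. It becomes $\langle u^{\otimes J/2},A(g)u^{\otimes J/2}\rangle$ with $A(g)$ symmetric and $\|A(g)\|\le1$.

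Put $M_l=\mathbb E[(Yg)_lA(g)]$. Bessel's inequality gives $\sum_l\|M_lw\|^2\le\|w\|^2$ for all $w$, so $\sum M_l^2\preceq I$. The left side of (13) equals $\tilde{\mathbb E}[pt]$, where
$$t(u)=\sum_lu_l\langle u^{\otimes J/2},M_lu^{\otimes J/2}\rangle .$$
The family $(M_l\otimes M_{l'})$ is a probe whose polynomial is $t^2$. Thus (5) and Cauchy–Schwarz prove (13).

*Step 3: Lipschitz images of a Gaussian.* Let $y=\Phi(g)$ be centered, with $\Phi$ 1-Lipschitz, and put $m_j(u)=\mathbb E(y\cdot u)^j$. For fixed $w$ and $i+j\le J$, we claim that
$$\Big\|\,\big|(w\cdot u)^i\big((y\cdot u)^j-m_j\big)\big|_*\Big\|_{L^k}\le C\delta N(w)^i.\tag{14}$$
This is trivial for $j=0$. Otherwise, by (F3), it suffices to bound
$$\big|(w\cdot u)^i(y\cdot u)^{j-1}(\Phi'(g)g'\cdot u)\big|_* .$$
Given $g$, this is a seminorm in $g'$. By (12) and (13), its mean is at most $C\delta N(w)^iN(y)^{j-1}$. By (12) and (5), its Lipschitz constant is at most the same quantity divided by $\sqrt k$. Apply (F1) in $g'$, and then use $\|N(y)\|_{L^{Jk}}\le C$, which also follows from (F1). This proves (14).

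The Gaussian covariance identity states that
$$\operatorname{Cov}(\phi(g),\psi(g))=\int_0^1\mathbb E[\nabla\phi(g_t)\cdot\nabla\psi(g)]\,dt,\qquad g_t=tg+\sqrt{1-t^2}\,g'.$$
Apply it to $y\cdot u$ and $(y\cdot u)^{j-1}$. For $j\ge2$ this gives
$$m_j(u)=(j-1)\int_0^1\mathbb E\big[\big(u^\top\Phi'(g_t)\Phi'(g)^\top u\big)(y\cdot u)^{j-2}\big]dt .$$
The matrix inside has norm at most 1. Combining this with (14),
$$|(w\cdot u)^im_j|_*\le(j-1)|(w\cdot u)^im_{j-2}|_*+C\delta N(w)^i .$$
Since $m_1=0$ and $m_0=1$, iteration yields
$$|(w\cdot u)^im_j|_*\le C\delta N(w)^i+\begin{cases}0,&j\text{ odd},\\ C|(w\cdot u)^i|_*,&j\text{ even}.\end{cases}\tag{15}$$

*Step 4: odd moments of $z$.* We prove that
$$\big\|\,|(z\cdot u)^j|_*\big\|_{L^k}\le C\delta\qquad(j\le J\text{ odd}).\tag{16}$$
Multiplying $z$ by an independent random sign does not change the left side. We may then approximate $z$ by conditional expectations on finite partitions and use Fatou's lemma. So assume that $z$ satisfies the hypotheses of Lemma 5.

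In that coupling $g=cz+y$. By (F2), conditionally on $z$ the vector $y$ is of the type treated in Step 3. Writing $m^z_j$ for its conditional moment polynomials,
$$\mathbb E[(g\cdot u)^j\mid z]=\sum_{i=0}^j\binom ji c^i(z\cdot u)^i\,m^z_{j-i}(u).$$
For odd $j$, isolate the term $i=j$ and apply (15) with $w=z$:
$$c^j|(z\cdot u)^j|_*\le\mathbb E\big[|(g\cdot u)^j|_*\,\big|\,z\big]+C\sum_{i<j,\ i\text{ odd}}|(z\cdot u)^i|_*+C\delta(1+N(z))^j .$$
The first term has $L^k$ norm at most $C\delta$, by Jensen's inequality and (14) with $\Phi$ the identity. The last term has $L^k$ norm at most $C\delta$ by (F1). Induction on $j$ proves (16).

*Step 5: conclusion.* Return to $x=z+g$ with independent summands. Expand $P$ and apply (14) conditionally on $z$. The difference
$$\tilde{\mathbb E}P(\pm x\cdot u)-\tilde{\mathbb E}\bar P(\pm z\cdot u)$$
has $L^k$ norm at most $C\delta$. By (16), so does the contribution of the odd part of $\bar P$. By Markov's inequality and (11), with probability at least $1-Ce^{-k}$ both signs satisfy
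$$\tilde{\mathbb E}P(\pm x\cdot u)\le\beta/2+C\delta.$$
Choose $\delta$ so that $C\delta\le\beta/2$. ∎

### Proof of Lemma 1

Rescale parameters and intervals so that $r=1$.

*Testing diffuseness.* Maximizing $\tilde{\mathbb E}T_M$ over probes is a semidefinite program. For the first condition in (5) we use random sampling, in the manner of [5].

Suppose that $l_0=\operatorname{Lip}N>\delta/\sqrt k$. There is a unit vector $e$ with $N(w)\ge l_0\,e\cdot w$ for all $w$. Write $g=te+g_\perp$ with $g_\perp\perp e$. With probability $e^{-O(k)}$, both $t\ge4\sqrt{Dk}/\delta$ and $N(g_\perp)\le2\sqrt D$. In that case a subgradient $w$ of $N$ at $g$ satisfies
$$t\,w\cdot e=N(g)-w\cdot g_\perp\ge l_0t-2\sqrt D\ge l_0t/2 .$$
Hence $h=w/\|w\|$ has $N(h)\ge\|w\|\ge\delta/(2\sqrt k)$. We use enough trials that, with probability at least $1/2$, such an $h$ is found in every round below in which the first condition fails. Call this event $\mathcal E$.

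*The game.* Let $\nu$ be $\mu$ conditioned on the active violated constraints. In round $t$, answer the current pseudo-expectation $\tilde{\mathbb E}_t$ by the first applicable rule.

1. If a unit $h$ with $N(h)\ge\delta/(2\sqrt k)$ is found, put $\Gamma_t=(2\sqrt k\,h\cdot u/\delta)^D$ and $q_t=1-\Gamma_t$.
2. If some probe has $\tilde{\mathbb E}_tT_M>\delta^2$, put $\Gamma_t=T_M/\delta^2$ and $q_t=1-\Gamma_t$.
3. Otherwise let $\rho$ indicate the constraints with $\|x\|^2\le b(d+k)$ and $\max_\pm\tilde{\mathbb E}_tP(\pm x\cdot u)\le\beta$. Put $\Gamma_t=0$ and $q_t=\int\rho\,(P(\sigma x\cdot u)-\beta)\,d\nu$.

In every case $\tilde{\mathbb E}_tq_t\le0$. Pseudo-moments lie in $[-1,1]$, and the coefficients of $q_t$ are polynomially bounded. Projected online gradient ascent has average regret $O(D_0G_0/\sqrt T)$ after $T$ rounds, on a domain of diameter $D_0$ with gradients of norm at most $G_0$ [24]. So after polynomially many rounds,
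$$\operatorname{avg}_tq_t(u)\le\beta\quad\text{for every unit vector }u.\tag{17}$$

Now take $u=\Delta/\|\Delta\|$ and assume $\mathcal E$. The violated mass $V$ exceeds $2o+100\beta f$. In a round of type 3 the pseudo-expectation is diffuse, so $\rho$ removes mass at most $2\varepsilon_0$ outside $O$. By (3) and the lower bounds on $P$,
$$q_t(u)\ge\frac{V-2o-2\varepsilon_0}V-\beta\ge\frac{99\beta f}{2.5f}-\beta\ge2\beta.$$
Thus $q_t(u)\ge2\beta-\Gamma_t(u)$ in every round, and (17) gives
$$\operatorname{avg}_t\Gamma_t(u)\ge\beta.\tag{18}$$

*The step.* Choose a round uniformly at random. Define its gain as $\mathbb E\exp(\lambda\|\Delta\|^2-\lambda\|\Delta+\xi\|^2)$, with $\xi$ as follows. Signs are uniformly random.

For type 3, take $\xi=0$. For type 1, take $\xi=\pm h/\sqrt\lambda$. Since $\|\Delta\|\ge1$, the gain is
$$e^{-1}\cosh(2\sqrt\lambda\,h\cdot\Delta)\ge\frac{(\delta^2\lambda/k)^{D/2}}{e\,D!}\,\Gamma_t(u).$$

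For type 2, draw a standard Gaussian $d\times d$ matrix $Z$. Let $w$ be a top unit eigenvector of $M(Z)=\sum Z_{ll'}M_{ll'}$, and define $Y_{ll'}=w^\top M_{ll'}w$. The probe condition gives $\|Y\|_F\le1$, and likewise $|T_M(u)|\le1$. Let $h$ be a uniformly random member of an orthonormal eigenbasis of $Y+Y^\top$. Take $\xi=\pm c_1h$, where $c_1=\beta\delta^2/4$.

Suppose that $\Gamma_t(u)\ge\beta/2$, that is, $T_M(u)\ge2c_1$. Consider the shifted matrix $Z=a\,uu^\top+Z'$, where $Z'$ is standard Gaussian and $a=4\sqrt{2\log(2d^J)}/c_1$. Comparing $w$ with $u^{\otimes J}$ gives
$$u^\top Yu\ge T_M(u)-2\|M(Z')\|/a .$$
By (F4), this is at least $c_1$ with probability at least $1/2$. The likelihood ratio of the shift has second moment $e^{a^2}$. By Cauchy–Schwarz, the event $u^\top Yu\ge c_1$ therefore has probability at least $e^{-a^2}/4$ without the shift.

On that event, since $\|Y\|_F\le1$, the eigenbasis $(h_l)$ satisfies
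$$c_1\le\Big(\sum_l(h_l\cdot u)^4\Big)^{1/2}\le\max_l|h_l\cdot u|.$$
So with probability $e^{-O(k)}$ the step reduces $\|\Delta\|^2$ by at least $c_1^2$. The gain is at least $e^{c_1^2\lambda-O(k)}$, while $\Gamma_t(u)\le\delta^{-2}$.

If $\lambda/k$ exceeds a sufficiently large constant, every round therefore has gain at least $(4A/\beta)(\Gamma_t(u)-\beta/2)$. By (18), the average gain is at least $2A$ on $\mathcal E$. It is nonnegative otherwise, so the overall gain is at least $A$. ∎

### Proof of Lemma 2

Again take $r=1$, so that $s$ and $R$ are constants. After each step, project onto the intersection of $\mathcal B$ with the ball of radius $66R$ about the starting point. This convex set contains $\theta^*$. Projection therefore cannot increase $\|\Delta\|$, and $\|\Delta\|\le132R$ throughout.

Use Lemma 1 with $A=5+528R$, and let $\lambda=k\max(C_A,4eb,256)$.

*Filtering.* At the current point put $\psi=\min(1,v)$, $H=\int\psi^2d\mu$ and $\nu=\psi^2\mu/\max(H,Kf)$. We choose temporary weights $\rho\in\{0,1\}$ by spectral filtering, as in [9].

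Initially $\rho$ indicates $\|x\|^2\le b(d+k)$. Let $S$ be the positive part of $\int\rho\,xx^\top d\nu-bI$, and let $\Pi$ project onto its range. While $\operatorname{tr}S>2bk$, set $\rho=0$ on the set (4) for this $\Pi$ and recompute.

Before each such removal, $\int\rho\|\Pi x\|^2d\nu>b(\operatorname{rank}\Pi+k)+bk$. So the removal takes $\nu$-mass at least $k/(d+k)$, and there are at most $d+1$ removals. By typicality, the total $\mu$-mass removed outside $O$ is at most $(d+2)\varepsilon_0\le\beta f/2$. At termination, with $Q=(\Delta^\top S\Delta)^{1/2}$,
$$\int\rho\,(x\cdot\Delta)^2d\nu\le b\|\Delta\|^2+Q^2,\qquad\operatorname{tr}S\le2bk.\tag{19}$$

*The gradient.* If $H\le Kf$, put $G=0$. Otherwise put $G=H^{-1}\int\rho\psi\sigma x\,d\mu$. In that case, use (3) outside $O$, and Cauchy–Schwarz with (19) on $O$:
$$G\cdot\Delta\ge\frac{H-2f}H-\sqrt{f/H}\,\sqrt{b\|\Delta\|^2+Q^2}\ge\frac78-\frac{\|\Delta\|+Q}4.\tag{20}$$
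In both cases $\|G\|^2\le(d+k)/\varepsilon$.

*The walk.* Put $p=\varepsilon/(4(d+k))$ and make one of three moves.

- With probability $1-2p$, move by $-8pG/(\lambda(1-2p))$.
- With probability $p$, use the step of Lemma 1.
- With probability $p$, choose an eigenvector $h$ of $S$ with probability equal to its eigenvalue divided by $2bk$, and move by $\pm h/\sqrt\lambda$. Stay put with the remaining probability.

The third move has gain at least $\lambda Q^2/(ebk)\ge4Q^2$. Let $\mathcal G\ge0$ be the gain of the second, and put $\varphi=e^{-\lambda\|\Delta\|^2}$. For the first move use $e^t\ge1+t$. Its quadratic term costs at most $256p^2\|G\|^2/\lambda\le p$. Hence
$$\frac{\mathbb E\varphi_{\rm new}}{\varphi}\ge1+p\,\big[-3+16\,G\cdot\Delta+4Q^2+\mathcal G\big].\tag{21}$$

Suppose that $\theta$ is neither acceptable nor close. We show that the bracket is at least 1, using $4Q^2-4Q\ge-1$.

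- If $\|\Delta\|>1$, then $\mathcal G\ge A$ and $16G\cdot\Delta\ge-528R-4Q$.
- If $\|\Delta\|\le1$ and $H>Kf$, then (20) gives $16G\cdot\Delta\ge10-4Q$.
- Otherwise $G=0$ and $\mu(W(\theta)\setminus O)>\beta f$. At least $\beta f/2$ of this mass survives filtering. On it $\psi=1$ and $|x\cdot\Delta|>s$. So (19) gives $b+Q^2\ge s^2\beta/(2K)=b+1$, and $Q\ge1$.

*Hitting probability.* Let $t^*$ be the first time at which the point is acceptable or close. Put $a_t=\mathbb E[\varphi_t\mathbf 1_{t^*>t}]$ and $c_t=a_t+\Pr(t^*\le t)$. Then $c_t\le1$ and $c_0\ge\varphi_{\min}:=e^{-\lambda(66R)^2}$. By (21), $c_{t+1}\ge c_t+pa_t$.

If $\Pr(t^*\le T)<\varphi_{\min}/2$, then $a_t>\varphi_{\min}/2$ for all $t\le T$. This contradicts $c_T\le1$ when $T\ge2/(p\varphi_{\min})$. Both $p$ and $\varphi_{\min}$ are $e^{-O(k)}$. ∎

### Proof of Lemma 3

Take $R=1$. Write $\operatorname{vol}$ for the volume of the parallelepiped spanned by a list of vectors, with value 1 for the empty list.

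*A volume estimate.* Draw $\theta_0,\dots,\theta_k$ independently and uniformly from a 16-separated set of at least $2k8^k$ points. Put $w_j=\theta_j-\theta_0$ and $A_j=I+\sum_{1\le i\le j}w_iw_i^\top$.

Suppose that $j<k$ and $\det A_j\le16^k$. We count the possible next vectors $w$ with $w^\top A_j^{-1}w\le16$. Their components orthogonal to $E=\operatorname{span}(w_1,\dots,w_j)$ have length at most 4. Their projections onto $E$ are therefore more than 8 apart.

The ellipsoid $\{w\in E:w^\top A_j^{-1}w\le16\}$ contains these projections and the ball of radius 4 in $E$. The balls of radius 4 about the projections are thus disjoint and lie in twice the ellipsoid. By volume, there are at most $2^k\sqrt{\det A_j}\le8^k$ such vectors.

Every other vector multiplies the determinant by more than 16. A union bound over the $k$ steps shows that $\det A_k\ge16^k$ with probability at least $1/2$. By Cauchy–Binet,
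$$\sqrt{\det A_k}\le\sum_{T\subseteq\{1,\dots,k\}}\operatorname{vol}(w_j:j\in T).$$
Hence $\mathbb E\operatorname{vol}(w_1,\dots,w_m)\ge2^{k-1}$ for some $m$, and $m\ge1$ because $k\ge2$. For a 32-separated set, rescaling gives
$$\mathbb E\operatorname{vol}(w_1,\dots,w_m)\ge2^{k-1+m}\quad\text{for some }1\le m\le k.\tag{22}$$

*Projections.* Fix $t\in\{\varepsilon_0,2\varepsilon_0,4\varepsilon_0,\dots\}$ with $t<2$. Drawing the points now from $\Theta$, put
$$Y_m(x)=\mathbb E_{\theta_0,\dots,\theta_m}\big[\operatorname{vol}(w_1,\dots,w_m)\,\mathbf 1\{|x\cdot w_j|\le t\text{ for all }j\}\big].$$
Every $m$-dimensional marginal of $x$ has density at most $(2\pi)^{-m/2}$. Therefore $\mathbb EY_m\le t^m$.

Suppose that an interval of length $t$ contains more than a fraction $t/2$ of the projections. It then contains at least $2k8^k$ of them. Applying (22) to the corresponding points gives, for some $m$,
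$$Y_m(x)\ge(t/2)^{m+1}2^{k-1+m}=t^m\cdot t\,2^{k-2}.$$
By Markov's inequality, this has probability at most $4k/(t2^k)$.

Define the exceptional set as the union of these interval events over $t$. Its probability is at most $8k/(\varepsilon_02^k)\le\varepsilon_0/2$. Any other length below 1 can be rounded up to the grid, and lengths of at least 1 are trivial. ∎

### Proof of Lemma 4

We show that, until one of the two outcomes occurs, the list at scale $R$ has a point within $66R$ of $\theta^*$. This holds initially. There are $O(\log(2+B/\tau))$ scales. By Lemma 2, polynomially many repetitions ensure that an acceptable or close point is visited at every scale where the invariant holds, with total failure probability at most $\beta/200$.

An acceptable point ends the argument, so let $\theta$ be close. If $\mu(W(\theta))\ge2\beta f$, then (7) shows that $W(\theta)$ is the required set. Otherwise
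$$H_R(\theta)\le2\beta f+(s/R)^2H_r(\theta)\le3\beta f.$$
The new list then has a point within $32R+r\le66(R/2)$ of $\theta^*$, which preserves the invariant. If $R\le\tau$, then $\theta$ is itself acceptable, because $s\le R$.

It remains to treat a stop at step 3. Draw three of the $L$ points independently and uniformly. Suppose that their average violates a constraint from above. If the largest of the three predictions has violation $v$, the other two lie less than $3v$ below it. Violation from below is symmetric.

For a non-exceptional input, Lemma 3 therefore bounds the probability of violation by
$$3\,\mathbb E\min\big(1,\max(3v/R,\varepsilon_0)\big)^2\le27\,\mathbb E\min(1,v^2/R^2)+3\varepsilon_0^2,$$
where $v$ is the violation at one random listed point. Active constraints with exceptional inputs have mass at most $o+\varepsilon_0$. The expected violated mass is thus at most
$$o+\varepsilon_0+81\beta f+3\varepsilon_0^2\le2o+100\beta f.$$
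Some recorded average is acceptable. ∎

### Proof of Theorem 2

In each of the three families, the exceptional sets are a fixed Boolean combination of polynomially many polynomial inequalities of constant degree. The families therefore have VC dimension polynomial in $d/\varepsilon$. By the Vapnik–Chervonenkis theorem, a sample of size at least $(d/\varepsilon)^C$ is typical with probability at least $0.99$. This event does not depend on the adversary's choices.

Let $\theta^*$ minimize the right side of (8). Comparison with 0 gives $\frac\gamma2\|\theta^*\|^2\le3n$. Enumerate the radii $B$ for which $\frac\gamma2B^2$ is a positive multiple of $\varepsilon n$ not exceeding $4n$. One of them has $\theta^*\in\mathcal B$ and $\frac\gamma2B^2\le\frac\gamma2\|\theta^*\|^2+\varepsilon n$. Enumerating $f=2^j\varepsilon\le4$ supplies a valid $f$.

For these guesses, follow the branch of the recursion that discards the sets provided by Lemma 4. Each such set removes at least $\beta f$ of the mass of $O$, so there are at most $1/\beta$ of them. With probability at least $0.99$, the branch records an acceptable point $\theta$.

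At least half of the discarded mass lies in $O$, so that mass is at most $2(\mu(O)-o)$. Together with (2), the mass of all constraints with $v>\tau$ at $\theta$ is at most
$$2\mu(O)+100\beta f\le(2+\alpha)\mu(O)+\varepsilon.$$
Proposition 1 gives $n\mu(O)\le\sum_{i\notin U}\ell_i(x_i\cdot\theta^*)+|U|$, and also
$$F(\theta)\le\tfrac\gamma2\|\theta^*\|^2+(2+\alpha)n\mu(O)+4\varepsilon n.$$
The returned point is no worse. Replacing $\varepsilon$ by $\varepsilon/4$ proves (8).

Each search starts walks from fewer than $L$ points per scale, so it takes polynomial time and records polynomially many sets. The recursion has constant depth. ∎

### Proof of Corollary 1

Take $\gamma=2\varepsilon n/B^2$. The event $\ell(y,x\cdot\theta)>t$ is the union of two linear inequalities in $\theta$. So clean empirical losses are uniformly within $\varepsilon$ of $\mathcal R$, with probability at least $0.99$, at polynomial sample size. Restoring the replaced examples increases the average loss of $\hat\theta$ by at most $\eta$. Apply (8) and rescale $\varepsilon$. ∎

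### Proof of Theorem 3 (Part i)

By [15], for every constant soundness error, 3SAT instances of size $N_0$ reduce in polynomial time to projection games of size $N_0^{1+o(1)}$, with perfect completeness and constant alphabet size $q$. Fix a large integer $A$ and take soundness below $1/(2A^2)$.

*A system of equations.* Introduce a real variable $w_{i,a}$ for each vertex $i$ and label $a$. For each edge $(i,j)\in E$ with projection $\pi$, include $A$ copies of each of the equations
$$\sum_{a'}w_{j,a'}=1,\qquad\sum_{a\in\pi^{-1}(a')}w_{i,a}=w_{j,a'}\quad\text{for each }a'.$$
For that edge, also include one equation setting each variable at either endpoint to zero. A satisfying labelling gives a Boolean vector that violates $2|E|$ equations.

Put $\vartheta=1/(10q^2)$. Suppose that some real vector misses at most $A|E|/4$ equations by more than $\vartheta$. On at least half the edges it misses at most $A/2$. On such an edge the displayed equations hold within $\vartheta$, and both lists $\{a:|w_{i,a}|>\vartheta\}$ have size at most $A$.

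Some $w_{j,a'}$ is then at least $(1-\vartheta)/q$, and hence some $a\in\pi^{-1}(a')$ has $w_{i,a}>\vartheta$. Random labels from the lists therefore satisfy an expected fraction at least $1/(2A^2)$ of the edges. So in the unsatisfiable case every vector misses more than $A|E|/4$ equations by more than $\vartheta$.

*Embedding in the design.* Write the equations as $a_j\cdot w=c_j$ for $j\le m=O(|E|)$, in dimension $d\le N_0^{1+o(1)}$. Put $t=C'\sqrt d$ for a large constant $C'$. Let $\mathcal D_j$ be the design with each coordinate $l$ in the support of $a_j$ replaced by an independent uniform variable on $ta_{jl}+[-1,1]$.

These supports have constant size, so the design dominates $\omega\mathcal D_j$ for some $\omega=e^{-O(t^p)}$. Decompose it as $(\omega/m)\sum_j\mathcal D_j$ plus a remainder. Give examples from the remainder zero loss. Give examples from $\mathcal D_j$ the clipped convex loss
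$$\min\big(1,(2|x\cdot\theta-c_j|/\vartheta-1)_+\big).$$
Under $\mathcal D_j$, the prediction is $t\,a_j\cdot\theta$ plus symmetric noise of variance $O(\|\theta\|^2)$.

Put $\varepsilon=\omega|E|/m$. In the satisfiable case, $\theta=w/t$ has norm at most 1 and risk at most $3\varepsilon$, by Chebyshev's inequality. In the unsatisfiable case, symmetry of the noise shows that every $\theta$ has risk at least $A\varepsilon/8$.

Take $\gamma=\varepsilon n$ and a polynomial sample size large enough for uniform convergence within $\varepsilon$. For large $A$, a constant-factor algorithm distinguishes the two cases. Its running time is $\mathrm{poly}(d/\varepsilon)=\exp(O(d^{p/2}))=2^{o(N_0)}$, contrary to the hypothesis. ∎

### Proof of Theorem 3 (Part ii)

Fix a small $a>0$ and a large integer $m$. Truncate the Gaussian density to a large interval $[-t,t]$. Add a small polynomial on $[-1,1]$ to restore its mass and its first $m$ moments. This gives a probability density at most twice the Gaussian density. Let $\mathcal D_u$ have this law along the unit vector $u$ and be independently standard Gaussian in the orthogonal directions.

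Put $T=t/a$ and $f_0=\frac14\Pr(a|\zeta|>T+1)$. The response is $[1,\infty)$ with probability $f_0$, is $[-T,T]$ with probability $1/4$, and is $\mathbb R$ otherwise.

Under the null distribution the response is independent of $x$. Every $\theta$ then has risk at least $(1-a)f_0$. The first response accounts for this when $\|\theta\|\le a$, and the second when $\|\theta\|>a$.

Under the alternative indexed by $u$, inputs with response $[-T,T]$ follow $\mathcal D_u$. Inputs with response $\mathbb R$ are adjusted so that $x$ remains standard Gaussian. Now $\theta=u/a$ has risk at most $(1/2+a)f_0$.

For large $d$ there are superpolynomially many unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. The centered likelihood ratios of $\mathcal D_u$ and $\mathcal D_{u'}$ relative to the Gaussian have inner product $O(|u\cdot u'|^{m+1})$ [11]. By Cauchy–Schwarz, a bounded query differs from its null value by more than $d^{-m/10}$ for only $O(d^{m/5})$ of these alternatives.

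Set $\varepsilon=af_0$, which does not depend on $d$, and choose $m$ large relative to the algorithm's polynomial exponents. For almost all alternatives, the null answers are valid for all of the algorithm's queries and for one further query evaluating its output. That output has risk at least $(1-a)f_0-o(1)$. For small $a$, this exceeds $c(1/2+a)f_0+\varepsilon$. ∎
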